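\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Unwrapping the phase of Kac polynomials]{Sharp sampling thresholds for unwrapping the phase of Kac polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G99, 30C15; Secondary 60F05, 94A12}
\keywords{Local limit theorem; Phase unwrapping; Poisson approximation; Zeros of random polynomials}

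\begin{abstract}
Let $W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j$ have independent and identically distributed real coefficients with zero mean and finite positive variance. We study the recovery of the continuous argument of $W_n$ on the unit circle from $N$ equally spaced samples, $N$ even. For $N\ge n^{1+\e}$, the standard unwrapping method is exact with probability $\exp\big(-\frac{31\pi^2}{288\sqrt{15}}\,n^3/N^2\big)+o(1)$, so its threshold is $N\asymp n^{3/2}$. In the same range, we consider all rules that compute each phase increment from a fixed window of $p$ samples, known to polynomial precision. Their best success probability is $\exp(-c\,n^{p+1}/N^p)+o(1)$, with an explicit constant $c$. For centered windows of any even length $p$, and $\liminf N/n>1$, the transition from failure to success occurs at $p\log\cot(\pi n/4N)\sim\log n$.
\end{abstract}
\maketitle

\section{Introduction}

The discrete Fourier transform of a signal gives the phase of its $z$-transform on a grid, and only modulo $2\pi$. Restoring the missing multiples of $2\pi$ is called \emph{phase unwrapping}. It is a basic step in the cepstral analysis of speech \cite{OS,Tri}, and it is known to be unreliable when the $z$-transform has roots close to the unit circle \cite{SD,DS}. This difficulty is the motivation given by Barrera and Manrique \cite{BM} for their study of zero-free annuli of Kac polynomials. Here we address the motivating question itself: how fine must the grid be for the phase of a random signal to be unwrapped without error?

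Let $\xi_0,\xi_1,\ldots$ be independent and identically distributed (iid) real random variables such that
\begin{equation}\label{H}\tag{\bf H}
\E[\xi_0]=0\quad\text{and}\quad 0<\E[\xi_0^2]<\infty,
\end{equation}
and consider the Kac polynomial
\[
W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j .
\]
For an even integer $N=N_n$, put $\theta_k=2\pi k/N$ and $Y_k=W_n(e^{i\theta_k})$, $k\in\Z$. By conjugation symmetry we only need the upper half of the circle. For $0\le k<N/2$, let $\Delta_k$ be the increment of a continuous branch of $\arg W_n(e^{i\theta})$ over $[\theta_k,\theta_{k+1}]$. If $W_n$ has a root on the circle, every method is declared to fail; the probability of this tends to zero. The \emph{standard method} \cite{OS,Itoh} estimates $\Delta_k$ by the principal value $\Arg(Y_{k+1}/Y_k)\in(-\pi,\pi]$. Its errors are the integers
\[
e_k=\frac{1}{2\pi}\big(\Delta_k-\Arg(Y_{k+1}/Y_k)\big).
\]

Shepp and Vanderbei \cite{SV} predicted that the distance from the roots to the circle has order $n^{-2}$, and Konyagin and Schlag \cite{KS} established the lower bound. Barrera and Manrique \cite{BM} gave, for centered coefficients of finite variance, the estimate
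\begin{equation}\label{eq:BM}
\Prob\Big(\min_{||z|-1|\le n^{-2}(\log n)^{-3}}|W_n(z)|\le n^{-1/2}(\log n)^{-2}\Big)=O\big((\log n)^{-1/2}\big).
\end{equation}
Michelen and Sahasrabudhe \cite{MS} proved a Poisson limit for the closest roots in the Gaussian case. In particular,
\[
\Prob\big(W_n\text{ has no root with }||z|-1|\le xn^{-2}\big)\to e^{-x/6},\qquad x>0 .
\]
Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ} extended this to centered sub-Gaussian coefficients, using a local limit theorem of Cook and Nguyen \cite{CN}.

Near one of the closest roots, the phase turns by almost $\pi$ on an arc of length of order $n^{-2}$. One might therefore expect that $n^2$ samples are required. But an unwrapping method only has to find the direction of each turn, and the results above do not say when this is possible. The closest work that we know is by Mischaikow and Wanner \cite{MW}. They estimated the probability that a grid misses a nodal interval of a real Gaussian trigonometric polynomial, and the ratio $n^3/N^2$ also appears in their bound.

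Our first result describes the standard method.

\begin{theorem}\label{thm:A}
Assume \eqref{H}, and let $N\ge n^{1+\e}$ for some fixed $\e>0$. Then
\[
\Prob\big(e_k=0\text{ for all }k\big)=\exp\Big(-\frac{31\pi^2}{288\sqrt{15}}\,\frac{n^3}{N^2}\Big)+o(1).
\]
Moreover, put $c_\pm=\pi^2(31\pm8\sqrt{15})/(576\sqrt{15})$.
\begin{enumerate}
\item If $n^3/N^2\to t\in(0,\infty)$, then $\max_k|e_k|\le1$ with probability tending to one. The two sets $\{\theta_k:e_k=\pm1\}$ converge in distribution to independent homogeneous Poisson processes on $[0,\pi]$, with total masses $c_\pm t$.
\item If $n^3/N^2\to\infty$, then $N^2n^{-3}\,\#\{k:e_k=\pm1\}\to c_\pm$ in probability.
\end{enumerate}
\end{theorem}

We next ask what can be achieved by an arbitrary method that looks only at nearby samples.

\begin{definition}[Local rules]
Fix $K\ge3$, and let $[Y]$ denote $Y\in\C$ with its real and imaginary parts rounded down to multiples of $n^{-K}$. A \emph{window} is a finite set $S\subset\Z$ containing $0$ and $1$. A \emph{rule} with window $S$ returns
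\[
\widehat\Delta_k=\Phi_k\big(([Y_{k+a}])_{a\in S}\big),\qquad 0\le k<N/2,
\]
where the real functions $\Phi_k$ are arbitrary and may depend on $n$, $N$ and the law of $\xi_0$. The rule \emph{succeeds} if $|\widehat\Delta_k-\Delta_k|\le1$ for all $k$. We write $\mathsf P_{n,N}(S)$ for the supremum of the success probability over all rules with window $S$.
\end{definition}

The tolerance $1$ is enough to identify the missing multiple of $2\pi$. The following two theorems are our main results.

\begin{theorem}\label{thm:B}
Assume \eqref{H}, let $N\ge n^{1+\e}$ for some fixed $\e>0$, and let $S$ be a fixed window with $p$ elements. Then
\[
\mathsf P_{n,N}(S)=\exp\Big(-c_S\frac{n^{p+1}}{N^p}\Big)+o(1),\qquad
c_S=\frac{(2\pi)^p\,p!}{4\,(2p)!\,\sqrt{6p+3}}\int_0^1\prod_{a\in S}|s-a|\,ds .
\]
This value is attained, up to $o(1)$, by an explicit interpolation rule that does not depend on the law of $\xi_0$.
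\end{theorem}

\begin{theorem}\label{thm:C}
Assume \eqref{H} and $\liminf N/n>1$. Let $p=p_n\ge2$ be even, let $S_p=\{1-p/2,\ldots,p/2\}$, and put
\[
\beta_n=\frac{p}{\log n}\,\log\cot\frac{\pi n}{4N}.
\]
If $\liminf\beta_n>1$, then $\mathsf P_{n,N}(S_p)\to1$. If $\limsup\beta_n<1$, then $\mathsf P_{n,N}(S_p)\to0$.
\end{theorem}

\begin{remark}
~
\begin{enumerate}
\item Neither a density nor a moment beyond the second is assumed, and the limits do not depend on $K$. Some rounding is necessary: for coefficients $\pm1$ and a prime $N/2>n$, one exact sample $Y_k$ with $0<k<N/2$ determines $W_n$.
\item We have $c_{\{0,1\}}=\pi^2/(72\sqrt{15})$. Thus the standard method has the best exponent among two-point rules, but its error rate is $31/4$ times the optimal one. The optimal two-point rule applies the standard method after moving the time origin to the middle of the signal.
\item For $N=2n$, the critical window length is $\log n/\log(1+\sqrt2)$.
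\item Theorem \ref{thm:A} is also a discrete argument principle. The number of roots in the unit disc, minus the winding number of the polygon $Y_0Y_1\cdots Y_N$ about the origin, equals $2\sum_ke_k$. In case (1), it converges in distribution to twice the difference of independent Poisson variables with means $c_+t$ and $c_-t$.
\item The lower bounds concern local rules on a fixed grid. They do not apply to adaptive sampling or to global methods such as factorization.
\end{enumerate}
\end{remark}

Section \ref{sec:outline} reduces Theorems \ref{thm:A} and \ref{thm:B} to five lemmas, which are proved in Section \ref{sec:proof}. Section \ref{sec:long} contains the proof of Theorem \ref{thm:C}. Two deterministic estimates for exponential sums are left to Appendix \ref{app}.

\section{Outline of the proof}\label{sec:outline}

On the natural scale of $W_n$, the grid has step $\delta=2\pi n/N$. Interpolation at $p$ points replaces an arc of the image curve by another arc at distance about $\delta^p$. An error occurs when the origin lies in the lens between the two arcs, whose area is about $\delta^{p+1}$. There are about $n/\delta$ cells, so we expect $n\delta^p$ errors. To show that no rule does better, we change the sign of the part of the curve that the samples cannot predict. This preserves the samples and moves the curve across the origin.

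Throughout, $L=\log n$ and $I=[-\frac12,\frac12]$. We write $\inc(F)$ for the increment of the argument along a continuous curve $F$ that avoids $0$. An event is \emph{overwhelming} if its probability is $1-O(n^{-A})$ for every $A$. Constants may depend on the law of $\xi_0$ and on the fixed parameters. One of these is a number $\kappa\in(0,1/20)$, chosen later.

\subsection*{Conditioning on the large coefficients}
Let $J=\{j<n:|\xi_j|\le n^{1/2-\kappa/4}\}$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\xi_0$ given $0\in J$, so that $\mu\to0$ and $\sigma^2\to\E[\xi_0^2]$. Put $\gamma=(n-1)/(2n)$, $\omega_j=j/n-\gamma\in I$, $x_k=k\delta$, and
\[
f(x)=\frac{e^{-i\gamma x}}{\sigma\sqrt n}W_n(e^{ix/n})=\frac1{\sigma\sqrt n}\sum_{j=0}^{n-1}\xi_je^{i\omega_jx}.
\]
The cells $[x_k,x_{k+1}]$, $0\le k<N/2$, cover $[0,\pi n]$, and
\[
\Delta_k=\gamma\delta+\inc\big(f|_{[x_k,x_{k+1}]}\big).
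\]

Condition on $J$ and on $(\xi_j)_{j\notin J}$, and let $g(x)=\sum_jg_je^{i\omega_jx}$ be the conditional mean of $f$. The variables $\eta_j=(\xi_j-\mu)/\sigma$, $j\in J$, are then iid with mean $0$ and variance $1$, and $|\eta_j|\le Cn^{1/2-\kappa/4}$. We have
\[
f(x)=g(x)+X(x,1),\qquad\text{where}\quad X(x,\phi)=\frac1{\sqrt n}\sum_{j\in J}\eta_je^{i\omega_jx}\phi(\omega_j).
\]
By \eqref{H}, $\E|J^c|=o(n^{\kappa/2})$ and $\E\sum_j|g_j|^2\to0$. As in \cite{BM}, we use the Salem--Zygmund inequality in the form $\E\|f\|_\infty\le C\sqrt L$, which holds under \eqref{H}; see \cite[Corollary 2]{Web}. Jensen's inequality gives the same bound for $g$. Hence, with probability tending to one,
\begin{equation}\label{eq:cond}
|J^c|\le n^{\kappa/2},\qquad \sum_j|g_j|^2=o(1),\qquad \|g\|_\infty\le L .
\end{equation}
It suffices to prove the theorems for every sequence of realizations that satisfies \eqref{eq:cond}. From now on $J$ and $g$ are fixed, and all probabilities are conditional.

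\subsection*{Arithmetic properties of the sample points}
A point $x\in[0,\pi n]$ is \emph{minor} if
\[
\dist(hx,2\pi n\Z)\ge n^{3\kappa}\quad\text{for all integers }1\le h\le n^\kappa,
\]
and \emph{major} otherwise. The major points form $O(n^{2\kappa})$ intervals of total length $O(n^{4\kappa})$.

A family $\phi=(\phi_0,\ldots,\phi_{d-1})$ of smooth functions on $I$, depending on $n$, is \emph{tame} if three conditions hold: $d=O(L)$; $\max_m\|\phi_m^{(\nu)}\|_\infty\le L^{O(1)}$ for each fixed $\nu\ge0$; and the Gram matrix of $\phi$ in $L^2(I)$ is at least $L^{-O(1)}$. Let $\varphi_\phi$ be the density of the centered circular complex Gaussian vector whose covariance is this Gram matrix. To \emph{smooth} a random vector means to add to it $n^{-K-8}$ times an independent standard complex Gaussian vector.

\begin{lemma}\label{lem:LLT}
Fix $r$. Let $\phi$ be tame, and let $y_1,\ldots,y_r$ be minor. Let $\rho$ be the density, and $\Sigma$ the real covariance matrix, of the smoothed vector $(X(y_l,\phi_m))_{l,m}\in\C^{rd}$. The following statements hold uniformly in the points and in $|z|\le L^{O(1)}$.
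\begin{enumerate}
\item If $\Sigma\ge L^{-O(1)}$, then $\rho(z)$ is $1+o(1)$ times the centered Gaussian density with covariance $\Sigma$.
\item If $|y_l-y_{l'}|\ge n^\kappa$ for $l\ne l'$, then $\rho(z)=(1+o(1))\prod_l\varphi_\phi(z_l)$.
\end{enumerate}
\end{lemma}

This lemma is a relative of \cite[Theorem 3.2]{CN}. The form above allows the dimension to grow and gives a relative error.

\begin{lemma}\label{lem:good}
The event that $\|f^{(\nu)}\|_\infty\le2L$ for all $\nu\ge0$ is overwhelming. In addition, the following hold with probability tending to one.
\begin{enumerate}
\item $|f|\ge n^{-5\kappa}$ within distance $2\pi$ of the major points.
\item $|f|\ge n^{-1}L^{-2}$ everywhere.
\item Provided that $N\le n^3$, for every $x_k$ within distance $L^2$ of a minor point, $[Y_k]$ is unchanged when $Y_k$ is perturbed by at most $n^{-K-6}$.
\end{enumerate}
\end{lemma}

Part (2) is the lower bound in \eqref{eq:BM}, restricted to the circle. We give a separate proof of it.

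\subsection*{Newton's approximation}
For the rest of this section $N\ge n^{1+\e}$ and $\kappa\le\e/10$, and the window $S=\{a_0,\ldots,a_{p-1}\}$ is fixed, with $a_0=0$ and $a_1=1$. Choose an integer $a_p\notin S$. For the $k$th cell, put $F(s)=f(x_k+\delta s)$, $s\in[0,1]$, and form the divided differences
\[
D_m^{(k)}=m!\,f[x_k+\delta a_0,\ldots,x_k+\delta a_m],\qquad 0\le m\le p .
\]
By the Hermite--Genocchi formula, $D^{(k)}_m$ is an average of $f^{(m)}$ over points within $O(\delta)$ of $x_k$. Consequently $D^{(k)}=v_k+(X(x_k,\phi_m))_m$, where $\phi$ is tame, $\phi_m(\omega)=(i\omega)^m+O(\delta)$, and $v_k$ is the contribution of $g$. By \eqref{eq:cond}, Bernstein's inequality and Parseval's identity on the grid,
\begin{equation}\label{eq:vk}
|v_k|\le CL,\qquad \frac1N\sum_k|v_k|^2=o(1).
\end{equation}
Let $G_m=\int_I(i\omega)^m\,d\mathcal W(\omega)$, where $\mathcal W$ is standard complex white noise, and let $\varphi$ be the density of $(G_0,\ldots,G_p)$. Since $\delta\le2\pi n^{-\e}$, we may replace $\varphi_\phi$ by $\varphi$ in Lemma \ref{lem:LLT}.

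For $D=(D_0,D')\in\C\times\C^p$, define
\[
P_D(s)=\sum_{m=0}^p\delta^mq_m(s)D_m,\qquad q_m(s)=\frac1{m!}\prod_{l<m}(s-a_l).
\]
We analyze two methods together. Each returns $\gamma\delta+\inc(\widehat F)$ for a curve $\widehat F$, and each has an associated linear form $\ell=\ell(D')$.

\emph{The standard method.} Here $p=2$ and $\ell=D_2+iD_1$, and $e^{i\gamma\delta s}\widehat F(s)$ is the linear interpolant of $e^{i\gamma\delta s}F(s)$ at $s=0,1$. The second derivative of the latter function at $0$ is $\delta^2(f''+2i\gamma f'-\gamma^2f)(x_k)$, which explains the choice of $\ell$.

\emph{The optimal rule.} Write $\E[G_p\mid G_0,\ldots,G_{p-1}]=\sum_{m<p}\alpha_mG_m$, and put
\[
\ell=D_p-\sum_{m=1}^{p-1}\alpha_mD_m .
\]
The curve $P_D-\delta^pq_p\ell$ does not involve $D_p$. For $D=D^{(k)}$, it is therefore a linear combination, with bounded coefficients, of the values $f(x_{k+a})$, $a\in S$. Let $\widehat F$ be the same combination computed from the rounded samples. The factor $\sigma$ does not affect $\inc(\widehat F)$.

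In both cases Lemma \ref{lem:good} gives $|\widehat F-F|\le C(\delta^pL+n^{-3})$. If $\delta^p<n^{-2}$, part (2) of that lemma shows that the method succeeds with probability tending to one, as the theorems assert. So assume that $\delta^p\ge n^{-2}$. Then $\delta\ge1/n$ and $\delta^{p+1}\ge n^{-3}$. Call the $k$th cell minor if $x_k$ is minor. The other cells form a fraction $o(1)$ of all cells, and by part (1) they contain no error, with probability tending to one.

Smooth the vectors $D^{(k)}$ independently, and call the results $\widetilde D^{(k)}$. Newton's interpolation formula shows that, on an overwhelming event, for all $k$ and with $D=\widetilde D^{(k)}$, we have $|D|\le CL$ and
\begin{equation}\label{eq:newton}
F=P_D+O(\delta^{p+1}L),\qquad
\widehat F=P_D-\delta^pq_p\ell+O(\delta^{p+1}L+\delta^p|D_0|).
\end{equation}
For fixed $D'$, the lens is parametrized by
\[
\Psi(s,t)=-\sum_{m=1}^p\delta^mq_m(s)D_m+t\,\delta^pq_p(s)\ell,\qquad (s,t)\in[0,1]^2 .
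\]
Suppose that the homotopy $F+t(\widehat F-F)$ avoids the origin. Then the cell contains no error, since $\widehat F/F=1+o(1)$ at $s=0,1$ by Lemma \ref{lem:good}(2). If instead it meets the origin, then $|D_0|\le C\delta L$, and \eqref{eq:newton} places $\widetilde D^{(k)}$ in the set
\[
B=\big\{D:\ |D|\le C_0L,\ \dist\big(D_0,\Psi([0,1]^2)\big)\le C_0\delta^{p+1}L\big\},
\]
where $C_0$ is a large constant.

The polynomial $q_p$ has constant sign on $(0,1)$. Define
\[
Q=Q(D')=-\sgn\big(q_p(\tfrac12)\big)\,\im(\overline{D_1}\,\ell).
\]
For fixed $R>2$, consider the subsets of $B$ given by
\[
A_R^\pm=\big\{(\Psi(s,t),D'):\ s,t\in[\tfrac1R,1-\tfrac1R],\ |D'|\le R,\ \pm Q\ge\tfrac1R\big\},
\]
and let $A_R=A_R^+\cup A_R^-$. Finally, with $Q_\pm=\max(\pm Q,0)$, put
\[
u=n\delta^p,\qquad \lambda_\pm=u\int_0^1|q_p(s)|\,ds\ \E\big[Q_\pm(G_1,\ldots,G_p)\mid G_0=0\big].
\]

\begin{lemma}\label{lem:sign}
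Let $D\in A_R^\pm$ and $\nu\in\{0,1,2\}$. Every continuous curve $\Gamma=P_D-\nu\delta^pq_p\ell+O(\delta^{p+1}L)$ on $[0,1]$ avoids the origin for large $n$. Moreover, uniformly in $D$, $\inc(\Gamma)=\pm\pi+o(1)$ if $\nu=0$, and $\inc(\Gamma)=\mp\pi+o(1)$ if $\nu=1,2$.
\end{lemma}

\begin{lemma}\label{lem:mean}
We have
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1u\Big|\frac N2\int_{A_R^\pm}\varphi-\lambda_\pm\Big|=0,\qquad
\sum_{k\text{ minor}}\Prob(\widetilde D^{(k)}\in B)\le\lambda_++\lambda_-+o(u).
\]
\end{lemma}

\begin{lemma}\label{lem:poisson}
Fix $R$. Let $M_R$ be the set of those $D$ for which $|D|\le R$, $|D_1|\ge1/R$, and $|P_D(s)|\le R\delta^p$ for some $s\in[\frac1R,1-\frac1R]$. For each minor cell choose a Borel set $U_k\subset M_R$, and put
\[
Z=\#\{k:\widetilde D^{(k)}\in U_k\},\qquad \Lambda=\sum_k\int_{U_k}\varphi .
\]
Then $\E[Z(Z-1)\cdots(Z-r+1)]=\Lambda^r+o(u^r)$ for every fixed $r\ge1$. In particular, $Z$ is asymptotically Poisson with mean $\Lambda$ if $u$ is bounded, and $(Z-\Lambda)/u\to0$ in probability if $u\to\infty$.
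\end{lemma}

\subsection*{Counting the errors}
We now deduce Theorems \ref{thm:A} and \ref{thm:B}. By passing to subsequences, we may assume that $u$ has a limit in $[0,\infty]$.

By \eqref{eq:newton} and Lemma \ref{lem:sign}, if $\widetilde D^{(k)}\in A_R^\pm$, then $\Delta_k$ exceeds its estimate by $\pm2\pi+o(1)$. Also $A_R\subset M_{R'}$ for some $R'=R'(R)$. By Lemma \ref{lem:mean} and the case $r=1$ of Lemma \ref{lem:poisson}, the expected number of minor cells with $\widetilde D^{(k)}\in B\setminus A_R$ is at most $(\e_R+o(1))u$, where $\e_R\to0$ as $R\to\infty$.

Let $T^+,T^-\subset[0,\pi]$ be finite unions of intervals. Apply Lemma \ref{lem:poisson} with $U_k$ equal to the union of those sets $A_R^\pm$ for which $\theta_k\in T^\pm$, and then let $R\to\infty$. Consider the number of errors $+2\pi$ in $T^+$ plus the number of errors $-2\pi$ in $T^-$. If $u$ is bounded, this number is asymptotically Poisson with mean $(\lambda_+|T^+|+\lambda_-|T^-|)/\pi$, and errors of any other kind occur with probability $o(1)$. If $u\to\infty$, the number equals that mean up to $o(u)$ in probability. In all cases the method succeeds with probability $e^{-\lambda_+-\lambda_-}+o(1)$. Convergence in distribution of the counts on all finite unions of intervals implies convergence to the Poisson process on $[0,\pi]\times\{+,-\}$; see \cite[Theorem 4.7]{Kal}.

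It remains to compute $\lambda_\pm$. The variance of $G_m$ given $G_0,\ldots,G_{m-1}$ is the squared norm $\sigma_m^2$ of the monic Legendre polynomial of degree $m$ on $I$, where
\[
\sigma_m=\frac{(m!)^2}{(2m)!\sqrt{2m+1}} .
\]
By parity, $G_1$ is independent of $(G_0,G_2)$. Let $\zeta_1,\zeta_2$ be independent standard complex Gaussian variables.

For the optimal rule, the conditional law of $(G_1,\ell)$ given $G_0=0$ is that of $(\sigma_1\zeta_1,\sigma_p\zeta_2)$. Therefore $\E[|Q|\mid G_0=0]=\sigma_1\sigma_p/2$, and $\lambda_++\lambda_-=c_Sn^{p+1}/N^p$.

For the standard method, $Q$ is conditionally distributed as
\[
\tfrac1{12}|\zeta_1|^2+\tfrac1{12\sqrt{15}}\im(\overline{\zeta_1}\zeta_2).
\]
This Hermitian form has eigenvalues $\mu_+$ and $-\mu_-$, where $\mu_\pm=(4\pm\sqrt{15})/(24\sqrt{15})$. So $Q$ is the difference of independent exponential variables with means $\mu_+$ and $\mu_-$, and
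\[
\E[Q_\pm\mid G_0=0]=\frac{\mu_\pm^2}{\mu_++\mu_-}=\frac{31\pm8\sqrt{15}}{192\sqrt{15}} .
\]
Since $\int_0^1|q_2|=1/12$, we get $\lambda_\pm=c_\pm n^3/N^2$. This gives Theorem \ref{thm:A} and the lower bound on $\mathsf P_{n,N}(S)$.

\subsection*{Comparison with an arbitrary rule}
Let $\ell$ be the form of the optimal rule, and take any sequence of rules with window $S$. For $a\in S$ we have $f(x_{k+a})=P_{D^{(k)}}(a)$, and this expression does not involve the last coordinate. Replacing $D^{(k)}$ by $\widetilde D^{(k)}$ moves the corresponding sample by less than $n^{-K-6}$ on an overwhelming event. By Lemma \ref{lem:good}(3), with probability tending to one, $\widehat\Delta_k=\Phi_k^*(\widetilde D^{(k)})$ in every minor cell, where $\Phi_k^*(D)$ is a Borel function of $D_0,\ldots,D_{p-1}$.

Consider the involution
\[
\iota(D)=(D_0,\ldots,D_{p-1},D_p-2\ell).
\]
It changes the sign of $\ell$. It preserves $\Phi_k^*$, Lebesgue measure and the restriction of $\varphi$ to $\{D_0=0\}$. As $D_0=O(\delta)$ on $A_R$, we have $\varphi\circ\iota=(1+o(1))\varphi$ there. Furthermore $P_{\iota D}=P_D-2\delta^pq_p\ell$, while $D$ and $\iota D$ share the predicted curve $P_D-\delta^pq_p\ell$. For $D\in A_R$, Lemma \ref{lem:sign} says that the predicted curve turns in the same direction as $P_{\iota D}$ and in the opposite direction to $P_D$. In particular, $\iota D\notin A_R$.

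Let $O_k$ consist of those $D\in A_R^\pm$ for which $\pm\Phi_k^*(D)\le0$, and set
\[
U_k=O_k\cup\iota(A_R\setminus O_k).
\]
By \eqref{eq:newton} and Lemma \ref{lem:sign}, if $\widetilde D^{(k)}\in U_k$, then the rule misses $\Delta_k$ by at least $\pi-o(1)$. We also have $U_k\subset M_{R'}$ for some $R'$, and $\int_{U_k}\varphi=(1+o(1))\int_{A_R}\varphi$. Lemmas \ref{lem:poisson} and \ref{lem:mean}, with $R\to\infty$, bound the success probability by $e^{-\lambda_+-\lambda_-}+o(1)$. This gives Theorem \ref{thm:B}.

\section{Proof of Theorems \ref{thm:A} and \ref{thm:B}}\label{sec:proof}

We complete the argument by proving the five lemmas. Write $\|t\|_{\Z}=\dist(t,\Z)$.

\subsection{Estimates for densities}
\begin{proof}[Proof of Lemma \ref{lem:LLT}]
Regard the smoothed vector $\widetilde X$ as an element of $\R^{2rd}$, and extend the scalar product bilinearly. Apart from the smoothing term, $\langle w,\widetilde X\rangle$ equals $\sum_{j\in J}u_j\eta_j$, where
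\[
u_j=u_j(w)=n^{-1/2}\re\sum_{l,m}\overline{w_{lm}}\,e^{i\omega_jy_l}\phi_m(\omega_j),\qquad |u_j|\le n^{-1/2}L^{O(1)}|w| .
\]
For part (1), put $\tau=\Sigma^{-1}z$, so that $|\tau|\le L^{O(1)}$. Fourier inversion of $e^{\langle\tau,\cdot\rangle}\rho$ gives
\begin{equation}\label{eq:inv}
\rho(z)=(2\pi)^{-2rd}\int e^{-\langle\tau+iw,z\rangle}\,\E e^{\langle\tau+iw,\widetilde X\rangle}\,dw .
\end{equation}
For complex $\zeta$ with $|\zeta|\le n^{-1/2}L^{O(1)}$, we have
\[
\log\E e^{\zeta\eta_j}=\zeta^2/2+O(|\zeta|^3n^{1/2-\kappa/4}).
\]
The sum of $n$ such errors is $o(1)$. Hence, for any fixed $C_1$, the integrand in \eqref{eq:inv} equals
\begin{equation}\label{eq:main}
(1+o(1))\,e^{-\langle z,\Sigma^{-1}z\rangle/2}\,e^{-\langle w,\Sigma w\rangle/2}\qquad\text{for }|w|\le L^{C_1}.
\end{equation}
For every $w$, its modulus is at most $2e^{-\langle z,\Sigma^{-1}z\rangle/2}|\chi(w)|$, where $\chi$ is the characteristic function of $\widetilde X$ under the law tilted by $e^{\langle\tau,\widetilde X\rangle}$.

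Under this law the $\eta_j$ are still independent, and each has density at least $1/2$ with respect to its original law. Let $\xi,\xi'$ be independent copies of the unconditioned $\xi_0$. Fix $b$ such that the event $\mathcal E=\{|\xi|,|\xi'|\le b,\ |\xi-\xi'|\ge1/b\}$ has positive probability. Symmetrization and the inequality $1-\cos2\pi t\ge8\|t\|_\Z^2$ give
\begin{equation}\label{eq:char}
|\chi(w)|\le\exp\Big(-c\,\E\Big[\sum_{j\in J}\Big\|\frac{(\xi-\xi')u_j}{2\pi}\Big\|_\Z^2;\ \mathcal E\Big]-\frac{|w|^2}{4n^{2K+16}}\Big).
\end{equation}

Let $L^{C_1}\le|w|\le n^{K+9}$, and fix $\xi,\xi'$ in $\mathcal E$. The hypothesis on $\Sigma$ gives $\sum_{j\in J}u_j^2\ge L^{-O(1)}|w|^2$. Let $A$ be the root mean square of the sequence $(\xi-\xi')u_j/2\pi$, $0\le j<n$. By tameness, this sequence has the form required in Lemma \ref{lem:lcd}, with the $2r$ frequencies $\pm y_l/n$. If $A\ge n^{-1/4}$, that lemma shows that the sum in \eqref{eq:char} is at least $n^{\kappa/2}-|J^c|/4\ge n^{\kappa/2}/2$. If $A<n^{-1/4}$, every term of the sequence has modulus below $1/2$, so the sum is at least $L^{-O(1)}|w|^2$. In either case $|\chi(w)|\le e^{-L^3}$, once $C_1$ is large enough.

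This region has volume $e^{O(L^2)}$, and the last term in \eqref{eq:char} handles $|w|>n^{K+9}$. Thus $\int_{|w|>L^{C_1}}|\chi|\le e^{-L^3/2}$. For large $C_1$ the same bound holds with $e^{-\langle w,\Sigma w\rangle/2}$ in place of $\chi$. On the other hand $\int e^{-\langle w,\Sigma w\rangle/2}dw\ge e^{-L^2}$, because $\Sigma\le L^{O(1)}$ and $d=O(L)$. Part (1) now follows from \eqref{eq:inv} and \eqref{eq:main}.

For part (2), the covariances and pseudo-covariances before smoothing are
\[
\frac1n\sum_{j\in J}e^{i\omega_j(y_l-y_{l'})}(\phi_m\overline{\phi_{m'}})(\omega_j)
\quad\text{and}\quad
\frac1n\sum_{j\in J}e^{i\omega_j(y_l+y_{l'})}(\phi_m\phi_{m'})(\omega_j).
\]
Minor points are at distance at least $n^{3\kappa}/2$ from $0$ and $\pi n$. Restore the indices in $J^c$ and sum by parts. All these quantities are $O(n^{-\kappa}L^{O(1)})$, except the first one with $l=l'$, which equals the Gram entry up to an error of that size. So part (1) applies, and errors of this size change the Gaussian density by a factor $1+o(1)$ on $|z|\le L^{O(1)}$.
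\end{proof}

\subsection{Estimates for the modulus}
\begin{proof}[Proof of Lemma \ref{lem:good}]
Bernstein's exponential inequality gives $\Prob(|X(x,1)|>L/2)\le e^{-cL^2}$ for each $x$. The functions $X(\cdot,1)$ and $f$ have exponential type at most $1/2$, so differentiation at least halves their supremum norms. Their moduli are even and $2\pi n$-periodic. A union bound over a net of mesh $1$ shows that $\|X(\cdot,1)\|_\infty\le L$ is overwhelming. With \eqref{eq:cond}, this proves the first assertion. We work on that event.

(1) By the central limit theorem, $|f(0)|$ and $|f(\pi n)|$ exceed $L^{-1/2}$ with probability tending to one. The bound on $f'$ then settles the points within $L^{-2}$ of $\pi n\Z$. For any other $x$, put $u_j=n^{-1/2}\re(\overline we^{i\omega_jx})$, $w\in\C$. Then
\[
\sum_{j\in J}u_j^2\ge\frac{|w|^2}2\Big(1-\Big|\frac{\sin x}{n\sin(x/n)}\Big|\Big)-\frac{|J^c|}n|w|^2\ge cL^{-4}|w|^2 .
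\]
The symmetrization used for \eqref{eq:char} bounds the characteristic function $\chi_x$ of $f(x)$ by $\exp(-cL^{-4}|w|^2)$ for $|w|\le n^{5\kappa}$. Esseen's inequality \cite{Ess}, $\Prob(|f(x)|\le t)\le Ct^2\int_{|w|\le1/t}|\chi_x|$, now gives
\[
\Prob(|f(x)|\le3n^{-5\kappa})\le CL^4n^{-10\kappa}.
\]
The set in question has a net of mesh $n^{-5\kappa}/L$ with $O(n^{9\kappa}L)$ points. A union bound proves (1).

(2) Put $t=n^{-1}L^{-2}$. For minor $x$, Lemma \ref{lem:LLT} with $r=d=1$ gives $\Prob(|f(x)|\le3t)\le Ct^2$. The part of $[0,\pi n]$ not covered by (1) has a net of mesh $t/L$ consisting of $O(nL/t)$ minor points. The union bound is $O(nLt)=O(1/L)$.

(3) Let $y$ be minor with $|x_k-y|\le L^2$, and apply Lemma \ref{lem:LLT} at $y$ to the single function $e^{i\omega(x_k-y)}$. The smoothed variable $f(x_k)$ has bounded density on $|z|\le3L$. So $Y_k$ lies within $n^{-K-6}$ of a discontinuity of the rounding map with probability $O(L^2n^{-6})$. There are at most $n^3$ samples.
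\end{proof}

\subsection{Estimates on one cell}
\begin{proof}[Proof of Lemma \ref{lem:sign}]
Let $D_0=\Psi(s_0,t)$ and $b=(t-\nu)\delta^pq_p(s_0)\ell$. Then
\[
\Gamma(s)=b+\delta D_1(s-s_0)+O(\delta^2|s-s_0|+\delta^{p+1}L).
\]
On $A_R$ we have $|D_1|\asymp1$ and $|b|\asymp\delta^p$, and the angle between $b$ and $D_1$ stays away from $0$ and $\pi$. Hence the line $b+\delta D_1(s-s_0)$ has modulus at least $c(\delta^p+\delta|s-s_0|)$, and $\Gamma$ is $1+O(\delta L)$ times this line. Since $p\ge2$ and $s_0\in[\frac1R,1-\frac1R]$, the increment along the line is
\[
-\pi\sgn\im(\overline{D_1}b)+o(1)=\pi\sgn\big((t-\nu)Q\big)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Fix $D'$. The function $\psi=\im(\overline\ell\,\Psi)$ is a polynomial in $s$ alone, and the Jacobian of $\Psi$ has modulus
\begin{equation}\label{eq:jac}
\delta^p|q_p(s)\psi'(s)|=\delta^{p+1}|q_p(s)|\big(|Q|+O(\delta|D'|^2)\big).
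\end{equation}
If $|D'|\le R$ and $|Q|\ge1/R$, then $\psi$ is strictly monotone on $[0,1]$, so $\Psi$ is injective on $(0,1)\times[0,1]$. The density of $G_0$ at the origin is $1/\pi$, and $(N/2)\delta^{p+1}/\pi=u$. A change of variables, followed by monotone convergence in $R$, proves the first assertion.

Now let $|D'|\le C_0L$. If $\psi'\equiv0$, then $\Psi([0,1]^2)$ is a segment, or a curve when $\ell=0$, of length $O(\delta L)$. Otherwise its boundary is covered by the images of the four sides of the square and of the at most $p-1$ segments on which $\psi'(s)=0$. Each of these images has length $O(\delta L)$. Passing to the neighborhood of radius $C_0\delta^{p+1}L$ therefore adds $O(\delta^{p+2}L^2)$ to the area. By \eqref{eq:jac}, the section of $B$ over $D'$ has area at most
\[
\delta^{p+1}\Big(|Q|\int_0^1|q_p|+O(\delta L^2)\Big).
\]
On this section $|D_0|\le C\delta L$. By Lemma \ref{lem:LLT}, the density of $\widetilde D^{(k)}$ there is $(1+o(1))\varphi((0,D')-v_k)$. Thus, uniformly over minor cells,
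\[
\Prob(\widetilde D^{(k)}\in B)\le(1+o(1))\,\delta^{p+1}\Big(\Theta(v_k)\int_0^1|q_p|+o(1)\Big),
\]
where $\Theta(v)=\int|Q(D')|\varphi((0,D')-v)\,dD'$. The function $\Theta$ is continuous, and $\Theta(v)\le C(1+|v|^2)$ because $Q$ is quadratic. By \eqref{eq:vk}, the average of $\Theta(v_k)$ over the cells tends to $\Theta(0)=\E[|Q|\mid G_0=0]/\pi$. Summing over $k$ proves the second assertion.
\end{proof}

\subsection{Estimates on several cells}
\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Each section of $M_R$ lies within $R\delta^p$ of a curve of length $O(\delta)$, so $M_R$ has volume $O(\delta^{p+1})$. The factorial moment is a sum over ordered $r$-tuples of distinct minor cells. We split it according to the smallest distance $d_0$ between the left endpoints.

\emph{The case $d_0<L^{-2}$.} Work on the overwhelming event on which \eqref{eq:newton} and the derivative bounds hold. If $\widetilde D^{(k)}\in M_R$, then the cell contains a point $x$, at distance at least $\delta/R$ from its ends, with $|f(x)|\le2R\delta^p$ and $|f'(x)|\ge1/(2R)$. Two such points from distinct cells, with $|x-x'|\le2L^{-2}$, would satisfy
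\[
4R\delta^p\ge|f(x)-f(x')|\ge\frac{|x-x'|}{3R}\ge\frac{\delta}{3R^2}
\]
by Taylor's formula. This is impossible for large $n$. Since $N=O(n^2)$ and $u\ge1/n$, these tuples contribute $o(u^r)$.

\emph{The case $L^{-2}\le d_0<n^\kappa$.} In the covariance matrix $\Sigma$, replacing $\phi_m$ by $(i\omega)^m$ and restoring the indices in $J^c$ costs $O(\delta+n^{\kappa/2-1})$. After this change, Lemma \ref{lem:gram} applies to the $2r$ frequencies $\pm x_{k_l}/n$, and gives $\Sigma\ge L^{-O(1)}$. By Lemma \ref{lem:LLT}(1), each tuple has probability at most $L^{O(1)}\delta^{r(p+1)}$. There are $O(n^{\kappa-1}N^r)$ tuples with $d_0<n^\kappa$, so the contribution is again $o(u^r)$.

\emph{The case $d_0\ge n^\kappa$.} By Lemma \ref{lem:LLT}(2) and the count just given, these tuples contribute
\[
\Big(\sum_k\int_{U_k}\varphi(z-v_k)\,dz\Big)^r+o(u^r).
\]
As $\varphi$ is Lipschitz, the inner sum is $\Lambda+O(\delta^{p+1}\sum_k|v_k|)$, which is $\Lambda+o(u)$ by \eqref{eq:vk}.

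The last two assertions of the lemma follow from the method of moments and Chebyshev's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:C}}\label{sec:long}

The quantity $\mathsf P_{n,N}(S_p)$ is nondecreasing in $p$. By passing to subsequences, we may assume either that $N\ge n^{1+\e}$ for some $\e>0$ or that $N=n^{1+o(1)}$.

In the first case, replace $p$ by $\min(p,2\lceil1/\e\rceil)$. This preserves the hypothesis $\liminf\beta_n>1$, and it leaves $p$ unchanged for large $n$ under the other hypothesis. Along a further subsequence $p$ is constant and $n^{p+1}/N^p\asymp n^{1-\beta_n}$, so Theorem \ref{thm:B} applies.

In the second case, $\delta=n^{-o(1)}$, and we may assume that $\delta\to\delta_\infty\in[0,2\pi)$. Changing $p$ by $2$ changes $\beta_n$ by $o(1)$. By monotonicity we may therefore assume that $\beta_n\to\beta\in(0,1)\cup(1,2)$. Write $p=2m$ and $\varrho=\cot^2(\delta/8)$. Then $m=O(L)$ and $\varrho^{-m}=n^{-\beta+o(1)}$.

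\subsection{Estimates for the interpolation error}
Let $E_s(\omega)=e^{i\delta\omega s}$, $\omega\in I$. Let $V_m$ be the span of the functions $E_a$ with $a\in\Z+\frac12$ and $|a|<m$. The next lemma rests on Bernstein's classical method for approximating analytic functions.

\begin{lemma}\label{lem:approx}
For any $m=O(L)$, the following hold.
\begin{enumerate}
\item There are functions $H_s=\sum_ac_a(s)E_a\in V_m$, smooth in $s\in I$, such that $|c_a(s)|\le n^{o(1)}$ and such that $E_s-H_s$ and its first derivatives in $s$ and $\omega$ are bounded by $\varrho^{-m}n^{o(1)}$.
\item Every orthonormal basis of $V_m\subset L^2(I)$ is tame.
\item The distance in $L^2(I)$ from $E_0=1$ to $V_m$ is at least $\varrho^{-m}L^{-O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\vartheta=\delta\omega/2$ and $v=\cos^2\vartheta\in[v_*,1]$, where $v_*=\cos^2(\delta/4)$ is bounded away from zero. The elements of $V_m$ are the functions
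\begin{equation}\label{eq:Vm}
\phi=P_1(v)\cos\vartheta+P_2(v)\sin\vartheta,\qquad \deg P_1,\ \deg P_2<m .
\end{equation}

(1) The functions $\cos(2s\vartheta)/\cos\vartheta$ and $i\sin(2s\vartheta)/\sin\vartheta$ are even and analytic in $|\re\vartheta|<\pi/2$. So they are analytic functions of $v\in\C\setminus(-\infty,0]$, as are their derivatives in $s$. The Bernstein ellipse of $[v_*,1]$ through $0$ has parameter $(1+\sqrt{v_*})/(1-\sqrt{v_*})=\varrho$. For each small fixed $t>0$, the ellipse with parameter $(1-t)\varrho$ stays in a fixed compact subset of $\{\re v>0\}$. Hence the Chebyshev coefficients of index $l$ of these functions are at most $C_t((1-t)\varrho)^{-l}$.

Define $H_s$ by \eqref{eq:Vm}, with the two Chebyshev series truncated to degrees below $m$. The affine image of $v$ in $[-1,1]$ has $\omega$-derivatives that are bounded uniformly in $\delta$. Since $t$ is arbitrary and $m=O(L)$, the error bounds follow. On all of $v\in[0,1]$, the $l$th Chebyshev polynomial of $[v_*,1]$ is at most $\varrho^l$ in modulus. So $|H_s|\le n^{o(1)}$ for all real $\vartheta$, which bounds its Fourier coefficients $c_a(s)$.

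(2) Let $P$ be a polynomial of degree at most $2m$ in $v$ or in $\sqrt v$. By Markov's inequality, its $\nu$th derivative in $\omega\in I$ is at most $C_\nu m^{2\nu}\max|P|$. In particular, $|P|\ge\frac12\max|P|$ on an $\omega$-interval of length $cm^{-2}$. The two terms in \eqref{eq:Vm} are orthogonal by parity, and $\cos\vartheta\asymp1$, $|\sin\vartheta|\asymp\delta|\omega|$. Hence $\max|P_1|+\delta\max|P_2|\le Cm^{O(1)}\|\phi\|_2$, and tameness follows.

(3) By parity and the observation just made,
\[
\|1-\phi\|_2\ge\|1-\sqrt vP_1(v)\|_2\ge cm^{-1}\max_{[v_*,1]}|v^{-1/2}-P_1(v)| .
\]
The maximum is at least half the modulus of the $m$th Chebyshev coefficient of
\[
v^{-1/2}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(v+t)} .
\]
The $m$th coefficient of $1/(v+t)$ is
\[
\frac{2(-1)^m\varrho_t^{-m}}{\sqrt{(1+t)(v_*+t)}},\qquad
\varrho_t=\frac{(\sqrt{1+t}+\sqrt{v_*+t})^2}{1-v_*}\le\varrho\,(1+Ct).
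\]
Its sign does not depend on $t$. Integrating over $0<t<1/m$ gives the lower bound $cm^{-1/2}\varrho^{-m}$ for the coefficient of $v^{-1/2}$.
\end{proof}

In the rest of this section $y_k=x_k+\delta/2$ and $F(s)=f(y_k+\delta s)$. The cell corresponds to $s\in I$, and the window supplies the values $F(a)$ with $a\in\Z+\frac12$, $|a|<m$.

\subsection{The case $\beta>1$}
Compute $\widehat F(s)=\sum_ac_a(s)F(a)$ from the rounded samples, and return $\gamma\delta+\inc(\widehat F)$. We have
\[
F(s)-\widehat F(s)=\frac1{\sigma\sqrt n}\sum_j\xi_je^{i\omega_jy_k}(E_s-H_s)(\omega_j)+O(n^{-3}).
\]
The Dirichlet kernel has $L^1$ norm $O(\log n)$, so the partial sums of $f$ are bounded by $CL\|f\|_\infty$. Summation by parts and Lemma \ref{lem:approx}(1) give $|F-\widehat F|\le n^{-\beta+o(1)}$ in all cells, on an overwhelming event. By Lemma \ref{lem:good}(2), $\widehat F/F=1+o(1)$ in all cells with probability tending to one, and then the rule succeeds.

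\subsection{The case $\beta<1$}
Take $\kappa<(1-\beta)/2$, and fix any sequence of rules.

\subsubsection{Reduction to a Gaussian vector}
By \eqref{eq:cond} and Parseval's identity,
\[
\int_0^{\pi n}(|g|^2+|g'|^2+|g''|^2)=o(n).
\]
Cut $[0,\pi n]$ into intervals of length $20$. On all but $o(n)$ of them, every point is minor and $g$, $g'$ are uniformly $o(1)$. Inside these intervals we can select at least $cn^{1-\kappa}$ cells whose midpoints are $n^\kappa$-separated. We consider only the selected cells.

Choose $m'=O(L)$ with $\varrho^{-m'}\le n^{-4}$, and put $d=2m'$. Take an orthonormal basis $\phi_0,\ldots,\phi_{d-1}$ of $V_{m'}$ whose first $p$ elements span $V_m$, with $\phi_0$ the normalized projection of $1$ onto $V_m$. Put $b_l(s)=\int_IE_s\overline{\phi_l}$. Let $Z=Z^{(k)}$ be the smoothed vector $(X(y_k,\phi_l))_{l<d}$, and define
\[
P(s)=g(y_k+\delta s)+\sum_{l<p}Z_lb_l(s),\qquad \Xi(s)=\sum_{l\ge p}Z_lb_l(s).
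\]
By Lemma \ref{lem:approx}(1) and (2), for $s\in I$ the function $E_s$ is uniformly within $n^{-4+o(1)}$ of its projection onto $V_{m'}$. So, on an overwhelming event,
\begin{equation}\label{eq:split}
F=P+\Xi+O(n^{-2})\quad\text{on }I .
\end{equation}
At a node $a$ of the window, $E_a\in V_m$, so $F(a)$ and $P(a)$ differ only by the smoothing term. By Lemma \ref{lem:good}(3), we may regard $\widehat\Delta_k$ as a Borel function of $Z_0,\ldots,Z_{p-1}$.

We claim that for each selected cell there is a Borel set $U_k\subset\{|Z|\le L\}$, of standard Gaussian measure at least $n^{-\beta-\kappa+o(1)}$, such that $Z\in U_k$ and \eqref{eq:split} force an error. Granting the claim, Lemma \ref{lem:LLT}(2) shows that the number of selected cells with $Z^{(k)}\in U_k$ has mean at least $n^{1-\beta-2\kappa+o(1)}$, which tends to infinity. The same lemma shows that the probability of any two of these events is $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, the rule fails with probability tending to one.

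\subsubsection{Construction of the sets $U_k$}
Let $Z$ now be a standard complex Gaussian vector. Since $d=O(L)$, the restriction $|Z|\le L$ removes probability at most $e^{-cL^2}$. Put $\varsigma^2=\sum_{l\ge p}|b_l(0)|^2$. By Lemma \ref{lem:approx}(1) and (3),
\begin{equation}\label{eq:vs}
\varsigma=n^{-\beta+o(1)},\qquad \sup_I|\Xi'|\le\varsigma n^{o(1)}=o(\delta)\quad\text{when }|Z|\le L .
\end{equation}
We also have $b_0(0)=1+o(1)$, $|b_0|\le1$, $|b_0'|\le\delta$, and $b_l(0)=0$ for $1\le l<p$. We impose conditions on three independent groups of coordinates.

First, let $P_*=\sum_{1\le l<p}Z_lb_l$, so that $P_*(0)=0$. We require that
\begin{equation}\label{eq:straight}
\sup_I|P_*'/\delta-1|<1/10 .
\end{equation}
The function $\partial_sE_s/\delta=i\omega E_s$ is within $o(1)$ of $V_m$, and $\phi_0\to1$ in $L^2(I)$. So the covariance of $P_*'/\delta$ converges to that of $\int_Ii\omega e^{i\delta_\infty\omega s}\,d\mathcal W_0(\omega)$, where $\mathcal W_0$ is white noise projected onto the orthogonal complement of the constants. The variance of $P_*''/\delta$ is bounded, so the processes converge in law in $C(I)$. The support of the limit contains $s\mapsto\int_Ii\omega e^{i\delta_\infty\omega s}\psi(\omega)\,d\omega$ for every $\psi\in L^2(I)$ with zero mean. Taking for $\psi$ a suitable multiple of $\omega\mathbf 1_{|\omega|\le t}$ and letting $t\to0$, we see that the support contains the constant $1$. Hence \eqref{eq:straight} has probability at least $c>0$.

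Second, given \eqref{eq:straight}, consider the curve
\[
\Gamma(s)=-\frac{g(y_k+\delta s)+P_*(s)}{b_0(s)},\qquad |s|\le n^{-\kappa}.
\]
It satisfies $\Gamma=o(1)$ and $|\Gamma'+\delta|\le\delta/5$. We require $Z_0$ to lie within $\varsigma$ of this curve, which has probability at least $c\varsigma\delta n^{-\kappa}$. Then $|P(s_0)|\le\varsigma$ for some $|s_0|\le n^{-\kappa}$, and $|P'-\delta|\le(\frac1{10}+o(1))\delta$ on $I$.

Third, the coordinates used so far determine $\widehat\Delta_k$. Take the upper sign below if $\widehat\Delta_k\ge\gamma\delta$, and the lower sign otherwise. We require that $|\Xi(0)\mp10i\varsigma|\le\varsigma$. This has a fixed positive probability, because $\Xi(0)/\varsigma$ is standard Gaussian and independent of $Z_0,\ldots,Z_{p-1}$.

Let $U_k$ be the set on which these three conditions and $|Z|\le L$ hold. It has the required measure. On $U_k$, \eqref{eq:split} and \eqref{eq:vs} give, for $s\in I$,
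\[
\big|F(s)-\big(\delta(s-s_0)\pm10i\varsigma\big)\big|\le3\varsigma+\tfrac15\delta|s-s_0|\le\tfrac25\big|\delta(s-s_0)\pm10i\varsigma\big| .
\]
Since $\varsigma=o(\delta)$, the line $\delta(s-s_0)\pm10i\varsigma$ has increment $\mp\pi+o(1)$. The increment of $F$ differs from this by at most $2\arcsin\frac25<1$. Thus $\pm(\Delta_k-\gamma\delta)<-2$, whereas $\pm(\widehat\Delta_k-\gamma\delta)\ge0$. The rule therefore errs. This proves the claim, and with it Theorem \ref{thm:C}.\qed

\appendix
\section{Arithmetic properties}\label{app}

Let $T$ be the shift on sequences, $(Tu)_j=u_{j+1}$. The first lemma takes the place of the least common denominator estimates in \cite{BM}. The idea of combining Dirichlet's theorem with differences of high order is taken from Cook and Nguyen \cite{CN}, who build on \cite{KS}. The second lemma is a version of \cite[Lemma 3.6]{CN} for higher derivatives.

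\begin{lemma}\label{lem:lcd}
Fix $r$ and $K_1$. Suppose that $\dist(h\vartheta_l,2\pi\Z)\ge n^{3\kappa-1}$ for $1\le l\le r$ and all integers $1\le h\le n^\kappa$. Let
\[
u_j=\sum_{l=1}^re^{ij\vartheta_l}\psi_l(j/n),\qquad 0\le j<n,
\]
be real, and put $A^2=\frac1n\sum_ju_j^2$. Assume that $n^{-1/4}\le A\le n^{K_1}$, and that $|\psi_l^{(\nu)}|\le AL^{O(1)}$ on $[0,1-1/n]$ for each fixed $\nu\ge0$. Then $\sum_j\|u_j\|_\Z^2\ge n^{\kappa/2}$ for all large $n$.
\end{lemma}

\begin{proof}
Suppose not. Write $u_j=m_j+\epsilon_j$, with $m_j\in\Z$ and $\sum_j\epsilon_j^2<n^{\kappa/2}$. Dirichlet's theorem provides $1\le h\le n^\kappa$ such that $\dist(h\vartheta_l,2\pi\Z)\le Cn^{-\kappa/r}$ for all $l$. Fix an integer $\nu>(K_1+1)r/\kappa$. On the amplitude $\psi_l(j/n)$, the operator $T^h-1$ acts as $(e^{ih\vartheta_l}-1)T^h+(T^h-1)$. Therefore
\begin{equation}\label{eq:diff}
(T^h-1)^\nu u=O\big(AL^{O(1)}n^{-\nu\kappa/r}\big)=o(1).
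\end{equation}

As $s$ runs over $1\le s\le n^{1-2\kappa}$, the point $sh\vartheta_l/2\pi$ goes around $\R/\Z$ at least $cn^\kappa$ times, in steps of size $o(1)$. So it is within $1/(4r)$ of zero for a fraction $1/(2r)+o(1)$ of the values of $s$. Hence some multiple $t\le n^{1-\kappa}$ of $h$ satisfies $|e^{it\vartheta_l}-1|\ge c$ for all $l$. Define the polynomials
\[
\chi(z)=\prod_{l=1}^r(z-e^{it\vartheta_l}),\qquad \Pi(z)=\Big(1-\frac{\chi(z)}{\chi(1)}\Big)^\nu .
\]
Then $\Pi$ has bounded coefficients, $\Pi(z^t)$ is divisible by $(z^h-1)^\nu$, and $1-\Pi$ is $\chi$ times a polynomial with bounded coefficients.

Call $j$ good if $j+\nu rt<n$ and $|\epsilon_{j'}|\le2^{-\nu-1}$ for $j\le j'\le j+\nu rt$. All but $O(n^{1-\kappa/2})$ indices are good. Within the range attached to a good $j$, \eqref{eq:diff} shows that the integers $(T^h-1)^\nu m$ have modulus below $1$, so they vanish. Thus $(\Pi(T^t)m)_j=0$. Also $\chi(T^t)u=O(AL^{O(1)}t/n)$, because the factor $T^t-e^{it\vartheta_l}$ takes a difference of $\psi_l$ with step $t/n$. It follows that
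\[
u_j=(\Pi(T^t)\epsilon)_j+O(AL^{O(1)}n^{-\kappa})\qquad\text{for good }j .
\]
For the other indices we use $|u_j|\le AL^{O(1)}$. Summing squares gives
\[
nA^2\le Cn^{\kappa/2}+nA^2L^{O(1)}n^{-\kappa/2}.
\]
Hence $A^2\le Cn^{\kappa/2-1}$, which contradicts $A\ge n^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:gram}
Fix $r$ and $p$. Suppose that $\dist(\vartheta_l-\vartheta_{l'},2\pi\Z)\ge L^{-2}/n$ for $1\le l<l'\le r$. Let $\psi_1,\ldots,\psi_r$ be polynomials of degree at most $p$, and let $\|\psi_l\|$ denote the Euclidean norm of the coefficients. Then
\[
\frac1n\sum_{j=0}^{n-1}\Big|\sum_{l=1}^re^{ij\vartheta_l}\psi_l(j/n)\Big|^2\ge L^{-O(1)}\max_l\|\psi_l\|^2 .
\]
\end{lemma}

\begin{proof}
Assume that the maximum is attained at $l=1$. For each $l\ge2$, the separation allows us to choose an integer $1\le t_l\le n/(2r(p+1))$ with $|e^{it_l\vartheta_1}-e^{it_l\vartheta_l}|\ge cL^{-2}$. The operator
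\[
\prod_{l\ge2}(T^{t_l}-e^{it_l\vartheta_l})^{p+1}
\]
is a combination of boundedly many shifts by at most $n/2$, with bounded coefficients. It annihilates the terms with $l\ge2$, and it sends the first term to $e^{ij\vartheta_1}\psi(j/n)$ for a polynomial $\psi$ of degree at most $p$. The map $\psi_1\mapsto\psi$ is triangular, with bounded entries and with diagonal entries of modulus at least $L^{-O(1)}$. So $\|\psi\|\ge L^{-O(1)}\|\psi_1\|$. Since $\frac1n\sum_{j<n/2}|\psi(j/n)|^2\ge c\|\psi\|^2$, the lemma follows.
\end{proof}

\end{document}
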